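# A Direct Proof of a Lower Bound for the Distance to Ill-Conditioning of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Zolezzi showed that, within classes of variational inequalities in Banach spaces having his property Z, the distance to ill-conditioning is at least the reciprocal of the condition number. We give a short proof, based on one Lyusternik–Graves iteration and on no auxiliary theorem. The class is only required to have operators that agree at the origin, and solution sets that are nonempty and closed for small right-hand sides and shrink to the origin with them. Two conditions of property Z are thus removed. As in the original proof, the localization radius in property Z must be allowed to be taken small. An example shows that the bound can fail otherwise.

*Keywords:* Variational inequalities, condition number theorems, Lyusternik–Graves iteration.

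*2020 Mathematics Subject Classification:* 49J40, 49K40, 49J53, 90C31.

## 1. Introduction

We deal with nonlinear variational inequalities on a closed subset of a Banach space, under perturbations of the right-hand side. A condition number theorem compares the distance from a problem to the ill-conditioned ones with the reciprocal of its condition number. For results of this type in optimization see [9, 10]. For variational inequalities, the lower bound is the main result of Zolezzi [11, Theorem 3.8]. It holds within classes having a certain property Z, recalled below. Our purpose is to simplify its proof. We do not consider the matching upper bound, or the different condition number studied in [12].

The proof in [11], the only one we know of, has three layers. The first is the set-valued fixed point theorem of Dontchev and Hager ([2], [4, Theorem 5E.2]), itself proved by iteration. From it one derives a Lipschitz criterion with six hypotheses, stated in terms of single-valued inverse mappings [11, Theorem 3.1]. Those hypotheses are then verified for variational inequalities.

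Here the three layers are replaced by one geometrically convergent sequence. A solution of the perturbed inequality also solves the original one with a shifted right-hand side, and we correct the shift repeatedly. Since no mapping is inverted, the two conditions of property Z that reduce the inequality to a local equation become unnecessary.

The iteration is classical, and we claim no novelty for it. It goes back to Lyusternik [7] and Graves [6], and for set-valued contractions to Nadler [8]; see [1] for the link between the two settings. The shift of the right-hand side is standard in this theory, and it also underlies the auxiliary mapping in the proof of [11, Theorem 3.1].

The closest general result is the extended Lyusternik–Graves theorem, which gives the lower bound for the radius of metric regularity (see [3] and [5, Theorems 1.1 and 1.2]). A proof through that theorem would contain the same iteration. It would also require passing to a generalized equation, and returning from metric regularity at one point to an estimate for whole solution sets. Iterating directly on the solution sets avoids both steps.

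Section 2 fixes the setting. The lower bound is stated in section 3, with two examples, and is applied to convex optimization in section 4. Section 5 contains the proofs.

## 2. Notation, definitions and assumptions

Throughout, $X$ is a real Banach space, $K\subset X$ is a closed set having $0$ as a cluster point, and $\Omega\subset X^*$ is a ball of center $0$ and positive radius. We write $B_r$ for the closed ball of $X^*$ with center $0$ and radius $r$.

Given any mapping $A\colon K\to X^*$ and $p\in X^*$, let $S(p)$ be the set of all $u\in K$ such that

$$\langle A(u)-p,\;x-u\rangle\ge 0\quad\text{for every }x\in K. \tag{1}$$

The family of these problems, for $p\in\Omega$, is the variational inequality $Q=(A,K,\Omega)$, and $S$ is its solution mapping. For a second variational inequality $\bar Q=(\bar A,K,\Omega)$, with solution mapping $\bar S$, we put $h=A-\bar A$ and

$$\operatorname{dist}(Q,\bar Q)=\|h\|_\infty+\operatorname{Lip}h. \tag{2}$$

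Here the uniform norm and the least Lipschitz constant are taken on $K$, and may be infinite. The distance from $Q$ to a class is the infimum of (2) over that class.

The condition number of $Q$ is

$$\operatorname{cond}Q=\limsup_{p',p''\to0,\ p'\ne p''}\frac{\operatorname{hausd}[S(p'),S(p'')]}{\|p'-p''\|}, \tag{3}$$

where hausd is the Pompeiu–Hausdorff distance. We set $\operatorname{cond}Q=+\infty$ if $S(p)$ is empty for arbitrarily small $p$. The sets $WC$ and $IC$ consist of the variational inequalities with finite and infinite condition number, respectively.

For $\delta^*>0$ let $K^*=\{u\in K:\|u\|\le\delta^*\}$. According to [11], a class $D$ has *property Z* if, for sufficiently small $\delta^*$, all $Q,\bar Q\in D$ satisfy the following conditions.

- **(Z1)** $S(p)$ is nonempty and closed for all $p$ near $0$.
- **(Z2)** $A(0)=\bar A(0)$.
- **(Z3)** $S(p)\cup\bar S(p)\subset K^*$ for all $p$ near $0$.
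- **(Z4)** $A(K^*)\subset\Omega$.
- **(Z5)** $S^{-1}(u)=\{p\in\Omega:u\in S(p)\}$ is a singleton for every $u\in K^*$.

We take "sufficiently small" to mean that $\delta^*$ can be chosen as small as needed, the neighborhood in (Z3) depending on $\delta^*$ and on the pair. This is how the property is used in the proof of [11, Theorem 3.8]. Remark 5.1 shows that we need no more smallness than is assumed there, and Example 3.4 shows that some smallness is necessary.

We say that $D$ has *property $Z_0$* if (Z1) and (Z2) hold, and (Z3) holds for every $\delta^*>0$. Since $K^*$ increases with $\delta^*$, property Z implies property $Z_0$.

## 3. Lower bound

**Theorem 3.1.** *Let $D$ have property $Z_0$, and let $Q\in D\cap WC$ with $\operatorname{cond}Q>0$. If $\bar Q\in D$ and $b=\operatorname{Lip}(A-\bar A)<1/\operatorname{cond}Q$, then*

$$\operatorname{cond}\bar Q\le\frac{\operatorname{cond}Q}{1-b\operatorname{cond}Q}. \tag{4}$$

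*Consequently*

$$\operatorname{dist}(Q,D\cap IC)\ge\frac1{\operatorname{cond}Q}. \tag{5}$$

As a particular case we recover [11, Theorem 3.8].

**Corollary 3.2.** *Let $D$ have property Z, with $D\cap IC\neq\emptyset$. Then (5) holds for every $Q\in D\cap WC$ with $\operatorname{cond}Q>0$.*

The first example shows that (5) can be an equality, and that property $Z_0$ admits active constraints which property Z excludes.

**Example 3.3.** Let $X=\mathbb R$, $K=[0,1]$, $\Omega=[-1,1]$. Let $D$ consist of the inequalities $Q_\varepsilon$, $0\le\varepsilon\le1$, with operators

$$A_0(x)=x,\qquad A_\varepsilon(x)=\frac{x^2}{x+\varepsilon}\quad(\varepsilon>0).$$

These are continuous, strictly increasing, and vanish at $0$. For $|p|\le1/2$ the unique solution is $A_\varepsilon^{-1}(\max\{p,0\})$. Hence $D$ has property $Z_0$ and $\operatorname{cond}Q_0=1$. Condition (Z5) fails, because $0$ is a solution for every $p\le0$.

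If $\varepsilon>0$, then $A_\varepsilon^{-1}(p)\ge\sqrt{\varepsilon p}$ for small $p>0$, so $Q_\varepsilon\in IC$. The difference $A_0(x)-A_\varepsilon(x)=\varepsilon x/(x+\varepsilon)$ is bounded by $\varepsilon$ and has Lipschitz constant $1$. Thus $\operatorname{dist}(Q_0,D\cap IC)=1$. □

The second example shows that (5) can fail if (Z1)–(Z5) hold only for one fixed $\delta^*$, however small.

**Example 3.4.** Fix $\delta^*=\eta\in(0,1]$. Let $X=K=\mathbb R$ and $\Omega=[-2,2]$, so that (1) reads $A(u)=p$. Put

$$A(x)=x\ \ (x\ne\eta),\qquad A(\eta)=\frac\eta4,\qquad \bar A(x)=A(x)-\frac14\min\{|x|,\eta\}.$$

For $|p|\le\eta/8$ we have $S(p)=\{p\}$, while

$$\bar S(p)=\{4p/3\}\ \ (p>0),\qquad \bar S(p)=\{4p/5\}\ \ (p<0),\qquad \bar S(0)=\{0,\eta\}.$$

The class $\{Q,\bar Q\}$ satisfies (Z1)–(Z5) for this $\delta^*$, with $\operatorname{cond}Q=1$ and $\bar Q\in IC$. Yet $\operatorname{dist}(Q,\bar Q)=(\eta+1)/4\le1/2$. □

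## 4. Convex optimization

Let $K$ be convex. Let $f$ be convex on $K$ and Gateaux differentiable on an open set containing $K$. The minimizers of $f-\langle p,\cdot\rangle$ over $K$ are exactly the solutions of (1) with $A=\nabla f$. We identify this family of minimization problems with $(\nabla f,K,\Omega)$, and obtain the following result, which contains [11, Theorem 4.1].

**Corollary 4.1.** *Let $D$ be a class of such minimization problems with property $Z_0$. Then (5) holds for every $Q\in D\cap WC$ with $\operatorname{cond}Q>0$.*

## 5. Proofs

**Proof of Theorem 3.1.** Let $h=A-\bar A$. Since $\bar A(u)-p=A(u)-(p+h(u))$, definition (1) gives, for $u\in K$,

$$u\in\bar S(p)\iff u\in S(p+h(u)). \tag{6}$$

Fix $a>\operatorname{cond}Q$ such that $\theta=ab<1$. By (3) and (Z1) there is $r>0$ such that $S$ has nonempty closed values on $B_r$ and

$$\text{if } y,y'\in B_r \text{ and } u\in S(y),\text{ then some } u'\in S(y') \text{ satisfies } \|u'-u\|\le a\|y'-y\|. \tag{7}$$

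No nearest point is needed in (7), because $a$ is strictly larger than $\operatorname{cond}Q$.

Fix $\delta^*>0$ with $b\delta^*<r$. For all $p,q$ close enough to $0$, the set $\bar S(p)$ is nonempty and contained in $K^*$, by (Z1) and (Z3), and

$$\|p\|+b\delta^*+\frac{\|q-p\|}{1-\theta}\le r. \tag{8}$$

Take any $u_0\in\bar S(p)$ and put $y_0=p+h(u_0)$. Then $u_0\in S(y_0)$ by (6). Also $\|y_0\|\le\|p\|+b\delta^*$, since $h(0)=0$ by (Z2). Choose recursively

$$y_{n+1}=q+h(u_n),\qquad u_{n+1}\in S(y_{n+1}),\qquad \|u_{n+1}-u_n\|\le a\|y_{n+1}-y_n\|.$$

This is possible at every step. Indeed, suppose $u_0,\dots,u_n$ have been chosen. We have $y_1-y_0=q-p$ and, for $1\le k\le n$,

$$\|y_{k+1}-y_k\|\le b\|u_k-u_{k-1}\|\le\theta\|y_k-y_{k-1}\|.$$

Hence $\|y_{k+1}-y_k\|\le\theta^k\|q-p\|$ for $0\le k\le n$. By (8), $y_0,\dots,y_{n+1}$ lie in $B_r$, and (7) provides $u_{n+1}$.

Now $\|u_{n+1}-u_n\|\le a\theta^n\|q-p\|$. As $K$ is complete, $u_n$ converges to some $u\in K$ with

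$$\|u-u_0\|\le\frac a{1-\theta}\,\|q-p\|. \tag{9}$$

Then $y_n\to y=q+h(u)\in B_r$, and (7) gives $\operatorname{dist}[u_n,S(y)]\le a\|y_n-y\|\to0$. Since $S(y)$ is closed, $u\in S(y)$. By (6), this means $u\in\bar S(q)$.

The point $u_0\in\bar S(p)$ was arbitrary, and $p,q$ can be exchanged. So (9) yields $\operatorname{cond}\bar Q\le a/(1-ab)$, and (4) follows as $a\downarrow\operatorname{cond}Q$. In particular, every $\bar Q\in D\cap IC$ satisfies

$$\operatorname{dist}(Q,\bar Q)\ge\operatorname{Lip}(A-\bar A)\ge\frac1{\operatorname{cond}Q},$$

which proves (5). □

**Proof of Corollaries 3.2 and 4.1.** In both cases $D$ is a class of variational inequalities with property $Z_0$, so Theorem 3.1 applies. □

**Remark 5.1.** For a given pair $Q,\bar Q$, the proof uses (Z3) for just one radius, subject only to $b\delta^*<r$. The proof in [11] works with a Lipschitz constant $c_1$ of $h$ and a Lipschitz constant $c_2$ of $S$ on a small ball $B_{\bar\delta}$, where $c_1c_2<1$. It assumes $\delta^*<\bar\delta/(2c_1)$. With $r=\bar\delta$ and $c_2<a<1/c_1$, this implies our requirement. So the argument above also proves Corollary 3.2 when "sufficiently small" is taken to mean only that inequality.

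**Remark 5.2.** A weaker bound holds when $D$ satisfies (Z1) alone. Let $Q\in D$, and suppose that $S$ has nonempty closed values and is Lipschitz with constant $c>0$ on $B_r\subset\Omega$. Then

$$\operatorname{dist}(Q,D\cap IC)\ge\min\{r,1/c\}.$$

Indeed, if $\bar Q\in D$ is closer than this to $Q$, then $\|h\|_\infty<r$ and $ab<1$ for some $a>c$. Conditions (Z2) and (Z3) served only to bound $\|h(u_0)\|$ by $b\delta^*$. The same proof, with $\|h\|_\infty$ in place of $b\delta^*$, therefore gives $\bar Q\in WC$.
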